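\documentclass[12pt]{article}

\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\setlist[enumerate]{noitemsep,label=(\arabic*)}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\xl}{\underline{x}}
\newcommand{\xh}{\bar{x}}
\newcommand{\id}{\mathrm{id}}

\begin{document}

\title{A Short Proof for the Tight Samurai Accountant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{KPtight} study the auditing model of \citet{BS} with a compact interval of types and a continuous, strictly increasing audit cost.
They characterize the efficient mechanisms by an increasing concave revenue schedule and a formula for the audit probability, and they show that all tight mechanisms are efficient.
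This note gives a short, self-contained proof under the same assumptions.
Necessity follows by passing to a least concave majorant.
Sufficiency follows from one supporting line and the intermediate value theorem.
This step replaces the single-crossing lemma, the analysis of binding incentive constraints, and the interval-by-interval argument of the original proof.
\end{abstract}

\section{Model}

\paragraph{Setup.}
The model is that of \citet{BS}, in the formulation of \citet{KPtight}, henceforth KP.
An agent privately knows his surplus, or \emph{type}, $x\in X=[\xl,\xh]$, where $0\le\xl<\xh<\infty$.
He advances some amount $y\in[0,x]$ to a principal, who has funds $\tau\ge0$ of her own.
An audit reveals $x$.
Auditing with probability $s$ costs the principal $c(s)$, where $c\colon[0,1]\to\mathbb{R}$ is continuous and strictly increasing.
Both parties are risk neutral.

\paragraph{Mechanisms.}
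The principal commits to a rule of the following kind.

\begin{definition}
A \emph{feasible tax mechanism} $m=(a,r_P,r_\emptyset)$ assigns to each advance $y$ an audit probability $a(y)\in[0,1]$ and two refunds $r_P(y),r_\emptyset(y)\in[0,y+\tau]$.
If there is no audit, the agent's net payment is $y-r_\emptyset(y)$.
If there is an audit, it is $y-r_P(y)$ when $y=x$, and $x$ when $y<x$.
We call $m$ a \emph{mechanism} if it is also incentive compatible (IC), meaning that $y=x$ is optimal for every type $x$.
\end{definition}

Advances below $\xl$ are always audited.
They cost the agent his whole surplus and can be ignored.
All functions are therefore taken on $X$, and inequalities between functions are pointwise.

\paragraph{Incentives and profit.}
The revenue and the profit from type $x$ are
\[
R_m(x)=x-a(x)r_P(x)-(1-a(x))r_\emptyset(x),
\qquad
\Pi_m(x)=R_m(x)-c(a(x)).
\]
Put
\[
D_m(x,y)=a(y)x+(1-a(y))(y-r_\emptyset(y)),
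\qquad
\lambda_m(x)=\inf_{y\in[\xl,x]}D_m(x,y).
\]
For $y<x$, the number $D_m(x,y)$ is the expected payment of type $x$ after advancing $y$.
The function $\lambda_m$ is the \emph{loss function} of $m$.
Feasibility gives $R_m(x)\le D_m(x,x)\le x$.
Hence $\lambda_m\le\id$, and IC amounts to $R_m\le\lambda_m$.

\section{Efficiency and tightness}

Efficiency is due to \citet{BS}.
Tightness was introduced by \citet{KPdivision} and brought to this model by KP.

\begin{definition}[Efficiency]
A mechanism $m'=(a',r_P',r_\emptyset')$ is \emph{more efficient than} $m$ if $R_m\le R_{m'}$ and $a'\le a$.
A mechanism $m$ is \emph{efficient} if both inequalities are equalities for every such $m'$.
\end{definition}

\begin{definition}[Tightness]
A mechanism $m'$ is \emph{tighter than} $m$ if $\Pi_m\le\Pi_{m'}$ and $\lambda_m\le\lambda_{m'}$.
A mechanism $m$ is \emph{tight} if both inequalities are equalities for every such $m'$.
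\end{definition}

The principal gives up no profit by using only tight mechanisms.

\begin{lemma}\label{lem:existence}
Given any mechanism $m$, some tight mechanism is tighter than $m$.
\end{lemma}

KP state this lemma and point to Zorn's Lemma for its proof.
The theorems below do not depend on it.
For completeness, we prove it at the end of the note.

\subsection{Characterization}

Let $\Lambda$ consist of the weakly increasing, concave functions $\lambda\colon X\to\mathbb{R}$ with $\xl\le\lambda\le\id$.
In particular, $\lambda(\xl)=\xl$.
For $\lambda\in\Lambda$ and $y\in[\xl,\xh)$, put
\[
\alpha_\lambda(y)=\max\Bigl\{0,\sup_{x\in(y,\xh]}\frac{\lambda(x)-y}{x-y}\Bigr\},
\qquad
\beta_\lambda(y)=\max\Bigl\{0,\sup_{x\in(y,\xh]}\frac{\lambda(x)-\lambda(y)}{x+\tau}\Bigr\},
\]
and put $\alpha_\lambda(\xh)=\beta_\lambda(\xh)=0$.\footnote{KP also allow $x=y$ in the second supremum. That term has numerator zero and contributes nothing.}
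Write $a_\lambda=\max\{\alpha_\lambda,\beta_\lambda\}$.
Since $0\le\lambda\le\id$, this function takes values in $[0,1]$.

The next three statements are KP's Theorems 1 and 2 and their Corollary 1.

\begin{theorem}\label{thm:necessity}
Every mechanism $m=(a,r_P,r_\emptyset)$ that is tight or efficient satisfies $R_m=\lambda_m\in\Lambda$ and $a=a_{\lambda_m}$.
\end{theorem}

Say that a mechanism \emph{implements} $\lambda\in\Lambda$ if its revenue is $\lambda$ and its audit probability is $a_\lambda$.

\begin{theorem}\label{thm:sufficiency}
For each $\lambda\in\Lambda$:
\begin{enumerate}
\item every mechanism that implements $\lambda$ is efficient;
\item some mechanism implements $\lambda$.
\end{enumerate}
\end{theorem}

By Theorem~\ref{thm:necessity}, a tight mechanism implements its own loss function.
Theorem~\ref{thm:sufficiency}(1) then gives:

\begin{corollary}
All tight mechanisms are efficient.
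\end{corollary}

Concavity of the tax schedule, and the link between its slopes and the audit probabilities, go back to \citet{CW} in a related model.
The only earlier proof of Theorems~\ref{thm:necessity} and~\ref{thm:sufficiency} that we know is KP's.
From it we keep the bound \eqref{eq:line} on deviation payments, the order in which the two refunds are used, and the way the theorems are deduced from an improvement lemma and a comparison lemma.
The simplification lies in the proofs of these two lemmas, Lemmas~\ref{lem:majorant} and~\ref{lem:comparison} below.

\subsection{Proofs}

Every $\lambda\in\Lambda$ has all its chord slopes in $[0,1]$, because for $y<x$
\[
0\le\frac{\lambda(x)-\lambda(y)}{x-y}\le\frac{\lambda(x)-\xl}{x-\xl}\le1.
\]
So $\lambda$ is $1$-Lipschitz, and at each interior type it has a supporting line with slope in $[0,1]$.

All the arguments use one family of lines.
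For $f\colon X\to\mathbb{R}$, $y\in X$ and $s\in[0,1]$, let
\begin{equation}\label{eq:line}
L^f_{y,s}(x)=\min\{sx+(1-s)y,\ f(y)+s(x+\tau)\}.
\end{equation}
Both terms have slope $s$ in $x$, so $L^f_{y,s}$ is affine with slope $s$.

The lines encode the audit formula.
Let $\lambda\in\Lambda$.
For $x\le y$, the first term of $L^\lambda_{y,s}(x)$ is at least $x$ and the second is at least $\lambda(y)$.
Hence
\begin{equation}\label{eq:left}
\lambda(x)\le L^\lambda_{y,s}(x)\quad\text{whenever }x\le y.
\end{equation}
For $x>y$, the same inequality says that the two quotients in the definitions of $\alpha_\lambda(y)$ and $\beta_\lambda(y)$ are at most $s$.
Therefore
\begin{equation}\label{eq:audit}
a_\lambda(y)\le s\quad\Longleftrightarrow\quad\lambda\le L^\lambda_{y,s}\ \text{ on }X.
\end{equation}

The lines also bound what a deviating agent pays.
For a feasible tax mechanism $m$ and $s=a(y)$, the definitions of $D_m$ and $R_m$ give
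\begin{align*}
D_m(x,y)&=\bigl[sx+(1-s)y\bigr]-(1-s)r_\emptyset(y)\\
&=\bigl[R_m(y)+s(x+\tau)\bigr]-s\bigl(y+\tau-r_P(y)\bigr).
\end{align*}
Both subtracted terms are nonnegative, so
\begin{equation}\label{eq:deviation}
D_m(x,y)\le L^{R_m}_{y,a(y)}(x),
\quad\text{with equality if }r_\emptyset(y)=0\text{ or }r_P(y)=y+\tau.
\end{equation}
To implement a schedule, we choose refunds that attain this bound.

\begin{proof}[Proof of Theorem~\ref{thm:sufficiency}(2)]
Let $a=a_\lambda$.
For each $y$, start with both refunds at $0$, raise $r_P(y)$ to $y+\tau$, and then raise $r_\emptyset(y)$ to $y+\tau$.
Along this path the revenue from type $y$ moves continuously from $y$ to $-\tau$.
Stop when it equals $\lambda(y)$.
The resulting $m$ is feasible, has $R_m=\lambda$, and satisfies \eqref{eq:deviation} with equality.
By \eqref{eq:audit}, $D_m(x,y)=L^\lambda_{y,a(y)}(x)\ge\lambda(x)=R_m(x)$ for all $x,y\in X$.
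So $m$ is IC.
\end{proof}

The improvement lemma says that a loss function can be raised into $\Lambda$ without any extra auditing.
It takes the place of KP's Lemmas 4 and 5.
The idea is to use the least majorant in $\Lambda$, whose minimality yields the incentive constraints.

\begin{lemma}\label{lem:majorant}
For every mechanism $m=(a,r_P,r_\emptyset)$ there is $\lambda\in\Lambda$ with $R_m\le\lambda_m\le\lambda$ and $a_\lambda\le a$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:majorant}]
Let $\lambda$ be the pointwise infimum of all $f\in\Lambda$ with $f\ge\lambda_m$; the identity is one such $f$.
Infima preserve monotonicity, concavity and the bounds $\xl\le f\le\id$.
Thus $\lambda\in\Lambda$ and $R_m\le\lambda_m\le\lambda$.

Fix $y$ and let $L=L^\lambda_{y,a(y)}$.
For $x\le y$, we have $\lambda_m(x)\le\lambda(x)\le L(x)$ by \eqref{eq:left}.
For $x>y$, we have $\lambda_m(x)\le D_m(x,y)\le L(x)$ by \eqref{eq:deviation} and $R_m\le\lambda$.
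So $\min\{\id,L\}\ge\lambda_m$.
Also $\min\{\id,L\}\in\Lambda$, because $L$ is affine and weakly increasing with $L(\xl)\ge\lambda(\xl)=\xl$.
By the definition of $\lambda$, it follows that $\lambda\le L$.
Now \eqref{eq:audit} gives $a_\lambda(y)\le a(y)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:necessity}]
Take $\lambda$ from Lemma~\ref{lem:majorant}, and use Theorem~\ref{thm:sufficiency}(2) to implement it by a mechanism $m'$.
Then
\[
R_m\le\lambda_m\le\lambda=R_{m'}\le\lambda_{m'}
\qquad\text{and}\qquad
a_\lambda\le a,
\]
so $m'$ is both more efficient and tighter than $m$.
If $m$ is efficient, then $R_m=\lambda$ and $a=a_\lambda$.
If $m$ is tight, then
\[
0=\Pi_{m'}-\Pi_m=(\lambda-R_m)+(c\circ a-c\circ a_\lambda).
\]
Both summands are nonnegative and $c$ is strictly increasing, so again $R_m=\lambda$ and $a=a_\lambda$.
In either case, $R_m\le\lambda_m\le\lambda$ forces $\lambda_m=\lambda$.
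\end{proof}

The comparison lemma says that a schedule that needs less auditing at every type also collects less from every type.
It implies KP's Lemma 6, which has the additional hypothesis $\lambda\le\mu$ and is the longest step of their proof.
KP treat four intervals of types in turn.
They use a single-crossing property of $\alpha_\lambda-\beta_\lambda$ and three properties of the correspondence of binding constraints, for which they refer to \citet{KPdivision}.

We need none of this structure.
As in the usual comparison arguments for differential inequalities, we look at the first type where the gap between the schedules reaches a given level.
The supporting line there is one of the lines \eqref{eq:line} and belongs to a strictly lower type, where the gap is smaller.

\begin{lemma}\label{lem:comparison}
If $\lambda,\mu\in\Lambda$ and $a_\mu\le a_\lambda$, then $\mu\le\lambda$.
\end{lemma}

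\begin{proof}[Proof of Lemma~\ref{lem:comparison}]
The gap $g=\mu-\lambda$ is continuous and $g(\xl)=0$.
Suppose that $\max g>0$.
Fix $\delta\in(0,\max g)$, and let $z$ be the lowest type with $g(z)=\delta$.
Then $g<\delta$ below $z$, while $g>\delta$ somewhere above $z$; in particular, $\xl<z<\xh$.
Let $\ell\ge\lambda$ be a supporting line of $\lambda$ at $z$, with slope $s\in[0,1]$.

The slope $s$ is positive.
Otherwise $\lambda\le\lambda(z)\le z$ on $X$, so $a_\lambda(z)=0$ and hence $\beta_\mu(z)=0$.
Then $\mu$ would be constant on $[z,\xh]$, and $g$ could not exceed $\delta$ there.

Consider the continuous function $y\mapsto L^\lambda_{y,s}(z)$.
Since $\xl=\lambda(\xl)\le\ell(\xl)$, and since $z\ge\mu(z)>\lambda(z)$ and $s(z+\tau)>0$, its values at $y=\xl$ and $y=z$ satisfy
\begin{align*}
L^\lambda_{\xl,s}(z)&\le\xl+s(z-\xl)\le\ell(z)=\lambda(z),\\
L^\lambda_{z,s}(z)&=\min\{z,\ \lambda(z)+s(z+\tau)\}>\lambda(z).
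\end{align*}
So $L^\lambda_{y,s}(z)=\lambda(z)$ for some $y\in[\xl,z)$.
The lines $L^\lambda_{y,s}$ and $\ell$ have the same slope and meet at $z$, so $L^\lambda_{y,s}=\ell\ge\lambda$.
By \eqref{eq:audit}, $a_\lambda(y)\le s$, and therefore $a_\mu(y)\le s$.
Applying \eqref{eq:audit} to $\mu$, and then using $\mu(y)<\lambda(y)+\delta$, we obtain
\[
\mu(z)\le L^\mu_{y,s}(z)<L^\lambda_{y,s}(z)+\delta=\lambda(z)+\delta=\mu(z),
\]
a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sufficiency}(1)]
Let $m$ implement $\lambda$, and let $m'$ be more efficient than $m$, with audit probability $a'$.
Applying Lemma~\ref{lem:majorant} to $m'$ gives $\mu\in\Lambda$ with
\[
\lambda\le R_{m'}\le\mu
\qquad\text{and}\qquad
a_\mu\le a'\le a_\lambda.
\]
By Lemma~\ref{lem:comparison}, $\mu\le\lambda$.
Hence $\mu=\lambda$, so $R_{m'}=\lambda$ and $a'=a_\lambda$.
\end{proof}

This completes the proof of the characterization.
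It remains to show that tight mechanisms suffice for the principal.

\begin{proof}[Proof of Lemma~\ref{lem:existence}]
Let $K$ be the set of $\lambda\in\Lambda$ with $\lambda\ge\lambda_m$ and $\lambda-c\circ a_\lambda\ge\Pi_m$.
It is nonempty by Lemma~\ref{lem:majorant}.
In the uniform norm, $\Lambda$ is a closed, bounded set of $1$-Lipschitz functions, so it is compact by the Arzel\`a--Ascoli theorem.
For each $y$, the map $\lambda\mapsto a_\lambda(y)$ is a supremum of continuous maps, and thus lower semicontinuous.
Since $c$ is continuous and increasing, $K$ is closed.
We may therefore choose $\lambda\in K$ to maximize $\int_X\lambda$.
Let $m^*$ implement $\lambda$.
Then $m^*$ is tighter than $m$.

Suppose that $m'$ is tighter than $m^*$.
Applying Lemma~\ref{lem:majorant} to $m'$ gives $\mu\in\Lambda$ with
\[
\lambda\le\lambda_{m^*}\le\lambda_{m'}\le\mu
\qquad\text{and}\qquad
\lambda-c\circ a_\lambda=\Pi_{m^*}\le\Pi_{m'}\le\mu-c\circ a_\mu.
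\]
So $\mu\in K$ and $\mu\ge\lambda$.
Both functions are continuous, so the choice of $\lambda$ forces $\mu=\lambda$.
All the displayed inequalities are then equalities, and $m^*$ is tight.
\end{proof}

\end{document}
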